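# Solving the minimum-time problem for analytic linear systems with subanalytic data in O(log log 1/ε) calls of the contact function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of contact-function calls needed to solve the minimum-time problem for linear systems depends on the precision ε. The plant is analytic, the control set is compact and subanalytic, and the target is a subanalytic convex compact set moving at locally bounded speed. Whenever the minimum time is positive and finite, one deterministic algorithm approximates it, together with an optimal support vector, within ε after O(log log 1/ε) calls. The constant depends on the instance. Normality, strong convexity and transversality are not required. The main obstacle is that support functions of reachable sets contain logarithms, so approximate solutions need not have expansions in fractional powers. We prove that these logarithms can be replaced by constants without changing the limiting time. For a class of targets that the plant can follow, including the isotropic rocket benchmark, the same number of calls yields a certified answer. The order log log 1/ε is optimal for deterministic algorithms, and none of them converges superlinearly for all infinitely differentiable targets.

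## 1 Introduction

The classical methods for the minimum-time problem for linear systems (MTPLS) see the reachable set through its contact function, which returns a point maximizing a given linear form. Each call requires an extremal trajectory, so the number of calls is a natural measure of cost. Neustadt (1960) and Eaton (1962) alternate between tilting a separating hyperplane and advancing the time. Ho (1962) and Barr and Gilbert (1969) solve a sequence of distance problems, for which the algorithm of Gilbert, Johnson and Keerthi (1988) is now standard.

Buzikov and Mayer (2024) formulated these methods for moving targets. They added a convergent algorithm that needs only contact functions and speed bounds, and they measured experimentally how the cost grows with the precision. They also observed that the reachable set of their benchmark, the isotropic rocket, lacks strong convexity, and that this hinders fast convergence. Their work raises the question of the best rate that any method based on contact functions can achieve.

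For general convex problems in fixed dimension, cutting-plane methods use O(log 1/ε) calls, which is optimal (Nemirovski and Yudin, 1983). The faster published methods known to us assume some regularity of the solution. Bonifacius and Kunisch (2018) obtain superlinear convergence in a time-optimal problem when the distance has a nonzero derivative at the optimal time, and each of their steps solves a whole distance problem. In nonsmooth optimization, Mifflin and Sagastizábal (2012) and Lewis and Wylie (2019) exploit nondegenerate smooth substructure. Charisopoulos and Davis (2022) assume sharp growth and a known optimal value. Gebken and Ulbrich (2026) use higher-order models and a given order of growth.

The MTPLS combines three difficulties. The reachable set can have corners and flat points. The problem is not convex in time, and the target can touch the reachable set tangentially, to any order. Finally, the support function is an integral and has logarithmic singularities, already for the isotropic rocket. The last difficulty is the most serious, because it rules out the Puiseux expansions on which the usual treatment of singular solutions rests.

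We show that **for analytic plants with subanalytic control and target sets, O(log log 1/ε) calls suffice in spite of all three difficulties** (Theorem 12). The algorithm knows only the dimension and tolerates inexact calls. Under additional assumptions, which the isotropic rocket benchmark satisfies, it can stop with the same guarantee as the algorithm of Buzikov and Mayer (Corollary 14). The rate also holds for minimizing Lipschitz convex functions defined by integrals of subanalytic functions (Corollary 15). Theorem 16 gives a matching lower bound and shows that analyticity cannot be weakened to smoothness.

These are asymptotic results for each fixed instance. The constants may be very large, and we claim neither practical efficiency nor a stopping rule for general targets.

The central step is Theorem 9. We inscribe a small configuration of points in a level set of the regularized support function. Its position solves a nonsingular system, but depends on its size through logarithms. We show that a modified system, in which the logarithm of the size is frozen, has a *power series* solution with the correct limit. The modified system can be evaluated from calls of the original function.

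Several tools are borrowed. Approaching a singular solution along a series is the endgame idea of Morgan, Sommese and Wampler (1992). Extrapolation with logarithmic terms is classical (Sidi, 2003). Kaiser (2018) evaluates integrals at Puiseux series, with values that are polynomials in a logarithm. Our globalization uses the universal search of Levin (1973).

Section 2 collects the tools, and Section 3 states the problem. Section 4 constructs the configuration and freezes the logarithms. Section 5 describes the algorithms, Section 6 gives the lower bounds, and Section 7 concludes.

## 2 Preliminaries

*Subanalytic* means globally subanalytic, that is, definable in the real field $\mathbb R_{\rm an}$ with restricted analytic functions. Examples are semialgebraic sets and graphs of analytic functions on compact boxes. A *constructible* function is a polynomial in subanalytic functions and logarithms of positive subanalytic functions. *Definable* refers to the larger structure $\mathbb R_{\rm an,exp}$.

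Both structures are o-minimal, and we use their standard properties (van den Dries and Miller, 1996; van den Dries, 1998). They admit definable choice. Definable maps do not raise dimension, and the frontier of a nonempty definable set has smaller dimension than the set. A subanalytic function on an open set is analytic on a dense open subanalytic subset. Germs of subanalytic functions at $s=+0$ form the field $\mathcal P$ of convergent Puiseux series.

**Lemma 1** [Comte, Lion and Rolin (2000); Cluckers and Miller (2011, Theorem 1.3)]. *If $g(a,\tau)$ is subanalytic and integrable in $\tau$ for every $a$, then $\int g(a,\tau)\,d\tau$ is constructible.*

**Lemma 2.** *Let $g(a,s)$ be constructible on $\mathbb R^d\times(0,\infty)$. There are a constructible $g_0$, a subanalytic $b>0$ and a rational $\mu\in(0,1)$ with the following property. Whenever $g(a,s)$ has a finite limit as $s\to+0$,*
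$$|g(a,s)-g_0(a)|\le s^\mu\qquad(0<s<b(a)).$$

This consequence of the preparation theorem is proved in the Appendix.

Along a Puiseux arc, a constructible function belongs to the polynomial ring $\mathcal P[\log s]$. In the manner of Hadamard's finite part, we define the ring homomorphism
$$\operatorname{fp}:\mathcal P[\log s]\to\mathcal P,\qquad \operatorname{fp}\sum_j g_j(s)\log^j s=g_0(s).$$
Terms with distinct powers of $s$ or of $\log s$ cannot cancel. Hence
$$g=O(s^a)\quad\Longrightarrow\quad g_j=O(s^a)\ \text{ for every } j. \tag{1}$$

For two existence proofs we use the field $\mathbb T$ of logarithmic-exponential series (van den Dries, Macintyre and Marker, 1997). It is an elementary extension of $\mathbb R_{\rm an,exp}$: first-order statements with real parameters hold in $\mathbb T$ exactly when they hold in $\mathbb R$. It is a directed union of Hahn fields of real series in ordered monomials. Restricted analytic functions act by Taylor expansion. The logarithm of a monomial is a series whose monomials all exceed 1.

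Fix the infinitesimal monomial $\mathfrak r=1/X$, where $X$ is the infinite variable of $\mathbb T$. By o-minimality, a definable property holds at $\mathfrak r$ if and only if it holds for all small real $r>0$. Let $\mathbb K_0$ and $\mathbb K_1$ consist of the series whose monomials lie, respectively, in the convex groups
$$\{\mathfrak m:\ \mathfrak r^{1/M}\le\mathfrak m\le\mathfrak r^{-1/M}\text{ for all }M\in\mathbb N\},\qquad \{\mathfrak m:\ \mathfrak r^{M}\le\mathfrak m\le\mathfrak r^{-M}\text{ for some }M\in\mathbb N\}.$$
Each positive element of $\mathbb K_1$ exceeds a power of $\mathfrak r$. A positive series lies below all positive elements of $\mathbb K_0$ exactly when it is at most $\mathfrak r^{1/M}$ for some $M$.

**Lemma 3.** *Let $\mathbb K\in\{\mathbb K_0,\mathbb K_1\}$. Then $\mathbb K$ is an elementary substructure of $\mathbb T$ in the language of $\mathbb R_{\rm an}$, and constructible functions map points over $\mathbb K$ into $\mathbb K$. If $y\in\mathbb T$ and $|y|\le1$, there is $y^\circ\in\mathbb K$ such that $|y-y^\circ|$ is less than every positive element of $\mathbb K$.*

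**Proof.** By Taylor expansion, $\mathbb K$ is closed under field operations, roots of positive elements and restricted analytic functions. Such a substructure is elementary (van den Dries, Macintyre and Marker, 1994, Section 2).

Write a positive element of $\mathbb K$ as $c\,\mathfrak m(1+y)$, with $c$ real and $y$ infinitesimal. Since $|\log\mathfrak m|\le M\log X$, the monomials of $\log\mathfrak m$ lie between $1$ and $\log X$. Thus $\log c+\log\mathfrak m+\log(1+y)\in\mathbb K$, so $\mathbb K$ is closed under logarithms.

To obtain $y^\circ$, delete the terms of $y$ whose monomials lie outside the group. ∎

## 3 Problem formulation

### 3.1 General problem

The plant is
$$\dot x=A(t)x+u,\qquad x(0)=x_0\in\mathbb R^n,\qquad u(t)\in\mathcal U,$$
with measurable controls and a nonempty compact set $\mathcal U$. Its reachable set $\mathcal R(t)$ is convex and compact (Lee and Markus, 1967). The target $\mathcal G(t)$ is nonempty, convex and compact.

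For a row vector $p$, a *contact point* $x_{\mathcal M}(p)$ is any maximizer of $px$ over $\mathcal M$. The support function of $\mathcal R(t)-\mathcal G(t)$ is
$$h(t,p)=p\,\big(x_{\mathcal R(t)}(p)-x_{\mathcal G(t)}(-p)\big).$$
The distance between the two sets and the minimum time are
$$\rho(t)=-\min_{\|p\|\le1}h(t,p),\qquad T^*=\min\{t\ge0:\rho(t)=0\}. \tag{2}$$

A unit vector $p^*$ with $h(T^*,p^*)=0$ is an *optimal support vector*. It separates $\mathcal R(T^*)$ from $\mathcal G(T^*)$, so it is a terminal adjoint vector for every optimal control.

A *call* takes rational $t\ge0$ and $p$, together with a positive tolerance. It returns a rational approximation of $h(t,p)$ within that tolerance. One evaluation of the two contact functions supplies such a value.

### 3.2 Assumptions

We always suppose that $0<T^*<\infty$. Continuing the labels of Buzikov and Mayer, we introduce two restrictions.

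* **RP3** (analytic plant). $A$ is analytic on $[0,\infty)$, and $\mathcal U$ is subanalytic.
* **RT5** (subanalytic target). On each bounded time interval, $\mathcal G$ has a subanalytic graph and is Lipschitz in the Hausdorff metric.

Two of their restrictions appear only in Section 5.3. These are **RP1** (normality: a boundary point of $\mathcal R(t)$ determines its control almost everywhere) and **RT1** ($\mathcal G(t)$ is strictly convex). Together they make contact points unique.

**Lemma 4.** *Let RP3 and RT5 hold. Then:*

> **(H)** *Each $h(t,\cdot)$ is convex and positively homogeneous. The function $h$ is Lipschitz on bounded sets and constructible on $[0,T^*]\times\mathbb R^n$.*

**Proof.** With $\Phi$ the fundamental matrix,
$$h(t,p)=p\Phi(t)x_0+\int_0^t\max_{u\in\mathcal U}p\Phi(t)\Phi(\tau)^{-1}u\,d\tau-\min_{x\in\mathcal G(t)}px .$$
This gives the Lipschitz property. For bounded $t$, the integrand and the other two terms are subanalytic, so Lemma 1 applies. ∎

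Logarithms do occur. For the planar isotropic rocket $\ddot\xi=-\dot\xi+u$, $\|u\|\le1$, take $t=1$ and $p=(-1,y,1,y)$. The integral above is
$$\int_0^1\sqrt{(2e^{-\tau}-1)^2+y^2}\,d\tau=\text{const}+(1+o(1))\,y^2\log\frac1{|y|}\qquad(y\to0).$$
Thus $h$ is not subanalytic for this plant.

Sections 4, 5.1 and 5.2 use only (H) and (2). Positive constants $c,C$ and positive integers $M$ depend on the instance and may change from line to line.

## 4 Geometric view

### 4.1 Distance estimate

Minimizing a constructible function can produce an exponentially flat one. For example, $\min_{y>0}(\delta y\log y+y)=-\delta e^{-1-1/\delta}$. Convexity together with a Lipschitz bound excludes this behaviour.

**Lemma 5.** *Let (H) hold. Then $\rho(t)\ge c\,(T^*-t)^M$ on $[0,T^*]$.*

**Proof.** We first prove a claim by induction on $d$. Let $F$ be constructible, let $a$ be a parameter over $\mathbb K_1$, and let $F(a,\cdot)$ be convex on $\mathbb T^d$ with a real Lipschitz constant.

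*Claim. If $F(a,x)<0$ for some $x$ with $\|x\|_\infty\le1$, then $F(a,x')<0$ for some $x'\in\mathbb K_1^d$.*

The case $d=0$ is trivial. For $d>0$, take $x^\circ$ from Lemma 3. The value $F(a,x^\circ)$ belongs to $\mathbb K_1$. By the Lipschitz bound it is less than every positive element of $\mathbb K_1$, so it is nonpositive. If it is negative, we are done.

Otherwise $F(a,x^\circ)=0$ and $x\ne x^\circ$. Apply Lemma 2 to the difference quotients of $F$ and transfer the result to $\mathbb T$. It shows that the directional derivative $F'(a,x^\circ,v)$ is given by a constructible function. This function is convex and Lipschitz in $v$. By convexity of $F$, it is negative at $v=(x-x^\circ)/\|x-x^\circ\|_\infty$.

Fix a coordinate of $v$ that equals $\pm1$, and apply the induction hypothesis to the other coordinates. We get $v'\in\mathbb K_1^d$ with $F'(a,x^\circ,v')<0$. The step
$$s=\tfrac12\min\{b(a,x^\circ,v'),\ |F'(a,x^\circ,v')|^{1/\mu}\}$$
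belongs to $\mathbb K_1$, and Lemma 2 gives $F(a,x^\circ+sv')<0$. This proves the claim.

Apply the claim to $h(T^*-\mathfrak r,\cdot)$ and normalize. We obtain a unit vector over $\mathbb K_1$ at which this function is negative. The value lies in $\mathbb K_1$, so $\rho(T^*-\mathfrak r)\ge\mathfrak r^M$. Hence $\rho(T^*-r)\ge r^M$ for small real $r>0$. Away from $T^*$, use the continuity and positivity of $\rho$. ∎

### 4.2 Inscribed configurations

For $t\in[0,T^*]$, put
$$\varphi(t,p)=h(t,p)+\tfrac12\|p\|^2,\qquad\text{so that}\qquad\min_p\varphi(t,p)=-\tfrac12\rho(t)^2.$$
Fix a constructible expression for $\varphi$. Let $\Omega$ be a dense open subanalytic subset of $(0,T^*)\times\mathbb R^n$ on which all subanalytic functions in this expression are analytic. The set $\Sigma=([0,T^*]\times\mathbb R^n)\setminus\Omega$ has dimension at most $n$.

The minimizer of $\varphi$ may lie in $\Sigma$, so we surround it by $2^n$ points. Introduce one unknown $y_\alpha$ for each word $\alpha$ of signs of length $0,\dots,n-1$, and put $z=(t,(y_\alpha))\in\mathbb R^{2^n}$. For a positive vector $w=(w_0,\dots,w_n)$ and $e\in\{\pm1\}^n$, define
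$$p^e_i=y_{e_1\dots e_{i-1}}+e_iw_i,\qquad E_e(z,w)=\varphi(t,p^e)+w_0 . \tag{3}$$
We call $(t,p^e)$ a *vertex* and write $p^+$ for $p^{(1,\dots,1)}$. The square system $E(z,w)=0$ places all vertices on the level $\varphi=-w_0$.

To solve it, put $\varphi_n=\varphi$ and, for $w_i\ge0$,
$$\varphi_{i-1}(t,p_{<i})=\min_y\max_\pm\varphi_i(t,p_{<i},y\pm w_i). \tag{4}$$
The function $\varphi_i$ also depends on $w_{i+1},\dots,w_n$.

**Lemma 6.** *Each $\varphi_i$ is definable, 1-strongly convex in $p_{\le i}$, bounded below by $\|p_{\le i}\|^2/4-C$, and Lipschitz in $(t,p,w)$ on bounded sets. For $\|w\|\le1$,*
$$-\tfrac12\rho(t)^2\le\varphi_0(t)\le-\tfrac12\rho(t)^2+C\|w\|. \tag{5}$$
*For positive $w$, we have $E(z,w)=0$ if and only if $\varphi_0(t)=-w_0$ and each $y_\alpha$ is the corresponding minimizer in (4).*

**Proof.** Convexity of $\varphi_i-\|p_{\le i}\|^2/2$ and the lower bound both pass through (4). The lower bound keeps the minimizers bounded on bounded sets, so the Lipschitz property passes through as well.

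The left inequality in (5) is immediate. For the right one, choose each $y$ equal to the corresponding coordinate of the minimizer of $\varphi(t,\cdot)$.

If $w_i>0$, strict convexity shows that the minimizer in (4) is the unique $y$ at which the two values coincide. Their common value is $\varphi_{i-1}$. Applying this for $i=n,\dots,1$ proves the last assertion. ∎

**Lemma 7.** *There is a definable map $W:[0,T^*]\times\mathbb R^n\to\mathbb R^{n+1}$, Hölder continuous on bounded sets, such that $E(z,w)=0$ implies $W(t,p^e)=w$ for every $e$.*

**Proof.** Put $W_0=-\varphi(t,p)$. For $i=n,\dots,1$, let $W_i$ be half the length of the interval
$$Y_i=\{y:\varphi_i(t,p_{<i},y)\le\varphi(t,p)\},$$
where $\varphi_i$ is formed with $W_{i+1},\dots,W_n$. Downward induction gives $\varphi_i(t,p_{\le i})=\varphi(t,p)$, so $Y_i$ is nonempty. Lemma 6 gives $W(t,p^e)=w$ at a solution.

Take two arguments in a bounded set. Suppose that they, and the corresponding $W_{i+1},\dots,W_n$, differ by at most $\Delta$. Let $Y_i,Y_i'$ be their intervals, with $W_i'\ge W_i$, and let $\bar y$ be the midpoint of $Y_i$. Outside the interior of $Y_i$, strong convexity gives
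$$\varphi_i(t,p_{<i},y)-\varphi(t,p)\ge\tfrac12\big((y-\bar y)^2-W_i^2\big).$$
On $Y_i'$ the left side is at most $C\Delta$. One endpoint of $Y_i'$ satisfies $|y-\bar y|\ge W_i'$. Hence $W_i'-W_i\le C\sqrt\Delta$. Induction gives the Hölder exponent $2^{-n}$. ∎

**Lemma 8.** *There is a positive $\omega\in\mathbb Q^{n+1}$ such that, for all small $r>0$, the system $E(z,r\omega)=0$ has a solution with*
$$\|z\|\le C,\qquad 0<T^*-t\le r^{1/M},\qquad\operatorname{dist}((t,p^e),\Sigma)\ge r^M\ \text{ for all }e,\qquad\det D_zE\ne0 .$$

**Proof.** Let $Z$ be the union of $W(\Sigma)$ and the set of positive $w$ for which $-w_0$ is a critical value of $t\mapsto\varphi_0(t)$. A definable function of one variable has finitely many critical values, so $\dim Z\le n$.

The frontier of $\{(\|w\|,w/\|w\|):w\in Z\setminus\{0\}\}$ has dimension less than $n$. The limiting directions of $Z$ at the origin therefore form a closed nowhere dense subset of the sphere $S^n$. Choose a positive rational $\omega$ whose direction avoids this subset. Then $\operatorname{dist}(r\omega,Z)\ge cr$ for small $r$.

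By (5), $\varphi_0(0)<-r\omega_0<\varphi_0(T^*)$. Lemma 6 thus gives a solution with $0<t<T^*$. It is bounded because $\varphi<0$ at its vertices. Also $\rho(t)^2\le Cr$ by (5), so Lemma 5 bounds $T^*-t$. Lemma 7 and the choice of $\omega$ give the distance bound.

It remains to prove nonsingularity. Let $\dot z\in\ker D_zE$. We show by downward induction that $\varphi_i$ is analytic near each point $(t,p^e_{\le i})$, and that its differential vanishes on the displacement of this point induced by $\dot z$. This holds for $i=n$.

Assume it for $i$, and put $a=(t,p^e_{<i})$. Let $d_\pm$ be the derivatives of $\varphi_i$ in its last argument at $(a,y\pm w_i)$. Strict convexity gives $d_-<0<d_+$. By the implicit function theorem, the minimizer $y(a)$ in (4) is analytic, and so is $\varphi_{i-1}(a)=\varphi_i(a,y(a)\pm w_i)$. The induction hypothesis yields
$$d\varphi_{i-1}(\dot a)=d_\pm\,\big(dy(\dot a)-\dot y\big)$$
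for both signs. Therefore $\dot y=dy(\dot a)$ and $d\varphi_{i-1}(\dot a)=0$.

At the last step we get $\varphi_0'(t)\,\dot t=0$. Since $r\omega\notin Z$, this gives $\dot t=0$. The relations $\dot y=dy(\dot a)$ then give $\dot z=0$. ∎

### 4.3 Freezing the logarithms

Lemma 8 does not provide a solution that is a Puiseux series in $r$. Its coefficients may vary with $\log r$, and irrational exponents are not excluded. The next theorem replaces it by an analytic arc that solves the finite part of the system.

**Theorem 9.** *Let (H) hold. There are a positive $\omega\in\mathbb Q^{n+1}$, an integer $q\ge1$ and a convergent power series $z(s)$ such that, with $w=s^q\omega$:*

1. *all vertices lie in $\Omega$ for small $s>0$;*
2. *$\operatorname{fp}E(z(s),w)=0$, and $\det\operatorname{fp}D_zE(z(s),w)$ is a nonzero element of $\mathcal P$;*
3. *$t(0)=T^*$, and $p^+(s)/\|p^+(s)\|$ tends to an optimal support vector.*

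**Proof.** *Step 1: a solution in $\mathbb T$.* Take $\omega$ from Lemma 8, and let $\hat z$ be a solution over $\mathbb T$ for $r=\mathfrak r$ with the properties listed there. We have $h(\hat t,\hat p^+)<0$, so $\hat p^+\neq0$. Apply Lemma 3 to $\hat p^+/\|\hat p^+\|$. It gives $\hat u\in\mathbb K_0^n$ such that, for some $M$,
$$|\hat t-T^*|+\big\|\hat p^+/\|\hat p^+\|-\hat u\big\|\le\mathfrak r^{1/M}.$$
It follows that $0\le h(T^*,\hat u)\le C\mathfrak r^{1/M}$ and $\big|\|\hat u\|-1\big|\le\mathfrak r^{1/M}$. Both quantities lie in $\mathbb K_0$. Hence
$$\|\hat u\|=1,\qquad h(T^*,\hat u)=0. \tag{6}$$

*Step 2: logarithms become parameters.* Let $\mathcal O$ be the open subanalytic set of pairs $(z,r)$, $r>0$, whose vertices for $w=r\omega$ lie in $\Omega$. On $\mathcal O$,
$$E(z,r\omega)=Q\big(z,r,\log\Gamma_1(z,r),\dots,\log\Gamma_d(z,r)\big).$$
Here $Q$ is polynomial in its last $d$ arguments. Its coefficients and the functions $\Gamma_j>0$ are analytic and subanalytic.

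Each $\Gamma_j$ is a positive continuous subanalytic function of one vertex. Over bounded vertices at distance at least $\delta$ from $\Sigma$, the maxima of $\Gamma_j^{\pm1}$ are subanalytic in $\delta$. They are therefore bounded by a power of $1/\delta$. By Lemma 8, the ratio $\log\Gamma_j(\hat z,\mathfrak r)/\log\mathfrak r$ is bounded by a real constant. Let $a_j$ be its real standard part. The leading term $\hat v_j$ of $\Gamma_j(\hat z,\mathfrak r)\,\mathfrak r^{-a_j}$ lies in $\mathbb K_0$, and so does
$$\hat\ell_j=\log\hat v_j+a_j\log\mathfrak r .$$

Choose a basis $\kappa_1=1,\kappa_2,\dots,\kappa_l$ of the rational span of $1,a_1,\dots,a_d$. Write $a_j=\beta_j\cdot\kappa$ with $\beta_j\in\mathbb Q^l$. For positive $\sigma=(\sigma_1,\dots,\sigma_l)$, positive $v$ and arbitrary $\ell$, put
$$\gamma_j=\frac{\Gamma_j(z,\sigma_1)}{v_j\sigma^{\beta_j}},\qquad \tilde E=Q(z,\sigma_1,\ell_1+\log\gamma_1,\dots,\ell_d+\log\gamma_d).$$
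Let $\Psi(\sigma;v,\ell,u)$ assert the existence of $z$ such that
$$\begin{gathered}(z,\sigma_1)\in\mathcal O,\quad\|z\|\le C,\quad\tfrac12<\gamma_j<2\ \text{ for all }j,\quad\tilde E=0,\quad\det D_z\tilde E\ne0,\\ p^+\ne0,\qquad|t-T^*|+\big\|p^+/\|p^+\|-u\big\|\le\sigma_1^{1/M}.\end{gathered}\tag{7}$$
Logarithms are now taken only on $(1/2,2)$, so $\Psi$ is a formula of $\mathbb R_{\rm an}$. It holds for $\sigma_i=\mathfrak r^{\kappa_i}$ and the parameters $\hat v,\hat\ell,\hat u$, with witness $\hat z$.

*Step 3: return to real numbers.* All these parameters lie in $\mathbb K_0$. By Lemma 17 of the Appendix, there are rationals $\kappa_i^-<\kappa_i<\kappa_i^+$ and a positive $s_0\in\mathbb K_0$ such that $\Psi(\sigma;\hat v,\hat\ell,\hat u)$ holds throughout the region
$$0<\sigma_1<s_0,\qquad\sigma_1^{\kappa_i^+}<\sigma_i<\sigma_1^{\kappa_i^-}\quad(2\le i\le l). \tag{8}$$

Consider the following property of a number $r_0>0$:

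> There exist $v>0$, $s_0>0$ and $u$ satisfying (6) such that $\Psi(\sigma;v,\ell,u)$ holds throughout (8), where $\ell_j=\log v_j+a_j\log r_0$.

This property is definable in $\mathbb R_{\rm an,exp}$, and it holds at $r_0=\mathfrak r$. It therefore holds for some *rational* $r_0>0$, with *real* $v,s_0,u$. Fix these numbers.

*Step 4: the arc.* Choose rationals $\kappa_i'\in(\kappa_i^-,\kappa_i^+)$ for $i\ge2$, set $\kappa_1'=1$, and put
$$\sigma_i(s)=r_0^{\kappa_i}s^{\kappa_i'}.$$
This subanalytic arc lies in (8) for small $s$, and $\sigma_1=r_0s$. Subanalytic choice gives a bounded Puiseux arc $z(s)$ of witnesses for (7). Along it,
$$\log\Gamma_j=\ell_j+\log\gamma_j+(\beta_j\cdot\kappa')\log s,\qquad\log\gamma_j\in\mathcal P .$$
Thus $\operatorname{fp}\log\Gamma_j=\ell_j+\log\gamma_j$, and consequently $\operatorname{fp}E=\tilde E=0$. Since $D_z\log\gamma_j=D_z\log\Gamma_j$ is subanalytic, the chain rule also gives $\operatorname{fp}D_zE=D_z\tilde E$. Assertions 1 and 3 follow from (6) and (7).

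Finally, rename $r_0\omega$ as $\omega$, and substitute $s^q$ for $s$ to clear the denominators of the exponents in $z$. This substitution commutes with $\operatorname{fp}$. ∎

## 5 Algorithms for computing the optimal control

### 5.1 Local algorithm

We first reduce the arc to finitely many unknowns. Fix the objects of Theorem 9. For an arc $\zeta$, abbreviate
$$E[\zeta]=E(\zeta(s),s^q\omega),\qquad DE[\zeta]=D_zE(\zeta(s),s^q\omega).$$
Let $\nu$ be the order of $p^+(s)$ at zero.

The distances from the vertices of $z(s)$ to $\Sigma$ are positive subanalytic functions of $s$. Hence there is an integer $K\ge\max\{\nu,1\}$ with the following properties for small $s$:

* $E$ is analytic in $z$ on the ball of radius $s^K$ about $z(s)$;
* its second derivatives on this ball are $O(s^{-K})$;
* $B=\operatorname{fp}DE[z]$ satisfies $B^{-1}=O(s^{-K})$.

For the second property, bound the derivatives by continuous subanalytic functions, using $|\log y|\le y+1/y$. The first derivatives are bounded because $\varphi$ is Lipschitz, so $B=O(1)$ by (1).

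A *position* in a vector-valued series is a pair consisting of a component and an exponent. For a finite set $I$ of positions with nonnegative integer exponents, let $z_\theta$ be the polynomial arc with coefficients $\theta\in\mathbb R^I$. We write $(\cdot)_J$ for the coefficients at a set $J$ of positions.

**Lemma 10.** *There are finite sets $I,J$ of equal size, with exponents in $[0,4K)$, and $\theta^*\in\mathbb R^I$ such that $z^*=z_{\theta^*}$ satisfies*
$$z^*=z+O(s^{3K}),\qquad(\operatorname{fp}E[z^*])_J=0,$$
*and the linear map $L\theta=(\operatorname{fp}DE[z^*]\,z_\theta)_J$ is invertible.*

**Proof.** Let $V$ be the space of polynomial arcs of degree less than $4K$, and let
$$V_0=\{\zeta\in V:B\zeta=O(s^{4K})\}.$$
Elements of $V_0$ are $O(s^{3K})$. Choose a coordinate subspace $\mathbb R^I$ complementary to $V_0$. Truncate $z$ to an element of $V$, and let $z^*$ be its projection onto $\mathbb R^I$ along $V_0$.

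Then $z^*-z=O(s^{3K})$ and $B(z^*-z)=O(s^{4K})$. Taylor's formula and (1) give
$$\operatorname{fp}E[z^*]=B(z^*-z)+O(s^{5K})=O(s^{4K}),\qquad B^*:=\operatorname{fp}DE[z^*]=B+O(s^{2K}).$$
In particular, $(B^*)^{-1}=O(s^{-K})$.

Suppose that $B^*z_\theta=O(s^{4K})$. Then $z_\theta=O(s^{3K})$, so $Bz_\theta=O(s^{4K})$. Thus $z_\theta\in V_0$ and $\theta=0$. The coefficients of $B^*z_\theta$ with exponents below $4K$ therefore determine $\theta$. Choose $|I|$ linearly independent ones to form $J$. ∎

A *seed* is a tuple $(\omega,q,\nu,I,J,m,k,\theta)$ of finite rational data. Its first five entries have the types used above, $m$ and $k$ are positive integers, and $\theta\in\mathbb Q^I$. The exponents in $J$ must lie in $[0,m)\cap m^{-1}\mathbb Z$. Seeds can be enumerated effectively. Put
$$s_k=2^{-mk},\qquad\eta_k=s_k^{10m},\qquad D=20m^2(m+1).$$

The *measurement* $Y_k(\theta)\in\mathbb Q^J$ is obtained as follows. Evaluate $E[z_\theta]$ within $\eta_k^2$ at the $D$ nodes $s_k,\dots,s_{k+D-1}$. Interpolate each component by a linear combination of the functions
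$$s^a(\log_2s)^j,\qquad a\in[0,20m)\cap m^{-1}\mathbb Z,\quad0\le j\le m. \tag{9}$$
Return the coefficients with $j=0$ at the positions $J$.

The interpolant is unique, because the sequences $i\mapsto2^{-mai}i^j$ form a fundamental system for a linear recurrence of order $D$. A measurement uses $2^nD$ calls and only rational arithmetic.

Let $t(\theta)$ be the constant term of the time component of $z_\theta$. Let $b(\theta)$ be the coefficient of $s^\nu$ in the corresponding $p^+$. Both are affine functions of $\theta$.

> **Algorithm 1** (Newton's method for the finite part)
>
> **Input:** a seed. Repeat the following steps.
>
> 1. Stop if $\|b(\theta)\|<1/m$. Otherwise report $(t(\theta),b(\theta))$.
> 2. Measure $Y_k(\theta)$ and $Y_k(\theta+\eta_k\mathbf e_i)$ for each coordinate vector $\mathbf e_i$. Stop if this requires a negative time.
> 3. Form the matrix $\tilde L$ with columns $\big(Y_k(\theta+\eta_k\mathbf e_i)-Y_k(\theta)\big)/\eta_k$.
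> 4. Stop if $\tilde L$ is singular or $\|\tilde L^{-1}Y_k(\theta)\|>2\eta_k$.
> 5. Set $\theta\gets\theta-\tilde L^{-1}Y_k(\theta)$ and $k\gets\lceil3k/2\rceil$.

**Theorem 11.** *Every run of Algorithm 1 that never stops converges. After $j$ iterations, its report $(t,b)$ and the unit vector $b/\|b\|$ are within $C\,2^{-(3/2)^j}$ of their limits. If (H) holds, there is a seed whose run never stops, whose time tends to $T^*$, and whose unit vector tends to an optimal support vector.*

**Proof.** The number $\eta_k$ is at least halved at each iteration. By Step 4, $\theta$ is therefore within $4\eta_k$ of its limit. Since $k\ge(3/2)^j$ and $\|b\|\ge1/m$, the first two assertions follow.

For the last assertion, use the data of Theorem 9 and Lemma 10. The vector $b(\theta^*)$ is the leading coefficient of $p^+(s)$, and $t(\theta^*)=T^*$. Choose $m>4K$ such that:

* $\|b(\theta^*)\|\ge2/m$;
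* the expansions of $E[z^*]$ and $DE[z^*]$ have exponents in $m^{-1}\mathbb Z$ and degree at most $m$ in $\log s$.

Their exponents are nonnegative because both are bounded.

We estimate the interpolation weights. In the variable $s/s_k$ the nodes are fixed. The interpolant thus has the form $\sum g_{aj}(s/s_k)^a\log_2^j(s/s_k)$, where the $g_{aj}$ are fixed linear combinations of the samples. Its coefficient of $s^a$ without logarithms is $s_k^{-a}\sum_jg_{aj}(mk)^j$. For the exponents $a<m$ in $J$, the weights are therefore $O(s_k^{-m})$.

Let $\|\theta-\theta^*\|\le2\eta_k$, with $k$ large. At all nodes the arc $z_\theta$ lies in the ball of analyticity, and
$$E[z_\theta]=E[z^*]+DE[z^*]\,z_{\theta-\theta^*}+O(s_k^{-m}\eta_k^2).$$
The sum of the first two terms differs from its truncated expansion in the functions (9) by $O(s_k^{19m})$. The Taylor remainder and the errors of the calls are also $O(s_k^{19m})$. Interpolation reproduces the truncated expansion exactly. Lemma 10 now gives
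$$Y_k(\theta)=L(\theta-\theta^*)+O(s_k^{18m})=L(\theta-\theta^*)+O(\eta_k^{9/5}).$$

If $\|\theta-\theta^*\|\le\eta_k$, then $\tilde L=L+O(\eta_k^{4/5})$, and the next iterate has error $O(\eta_k^{9/5})$. For large $k$ this is at most $\eta_{\lceil3k/2\rceil}$, and no stopping condition is met. It remains to choose a large initial $k$ and a rational initial $\theta$ within $\eta_k$ of $\theta^*$. ∎

### 5.2 Global algorithm

Other seeds may converge to later contacts or to meaningless points. A slowly convergent search for the first contact is enough to reject them.

> **Algorithm 2**
>
> **Input:** the dimension $n$.
>
> Process $i\ge1$ runs Algorithm 1 on the $i$-th seed. Process $i\ge0$ receives the calls numbered $2^i,3\cdot2^i,5\cdot2^i,\dots$. The calls of a stopped process are unused.
>
> Process 0 performs rounds $l=2,3,\dots$, with tolerance $1/l$:
>
> 1. For $t=0,1/l,\dots,l$, minimize the computed value of $h(t,p)$ over $p\in l^{-1}\mathbb Z^n$ with $\|p\|\le1$. Let $\tau_l$ be the first $t$ at which the minimum is at least $-l^{-1/2}$. Put $\tau_l=l$ if there is none.
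> 2. Test the current report $(t,b)$ of each running process $1\le i\le l$. It passes if $|t-\tau_l|$ and the computed $|h(\tau_l,b)|$ are both at most $1/\lceil\log_2l\rceil$.
> 3. Make the passing process with the smallest index, if there is one, the *leader*.
>
> **Output** after $N$ calls: $(t_N,p_N)=(t,b/\|b\|)$ from the latest report of the leader. Before there is a leader, the output is arbitrary.

**Theorem 12.** *Let $0<T^*<\infty$, and let RP3 and RT5 hold, or more generally (H). There are an optimal support vector $p^*$ and $\lambda>1$ such that the output of Algorithm 2 satisfies*
$$|t_N-T^*|+\|p_N-p^*\|\le\exp(-\lambda^N)$$
*for all sufficiently large $N$. In particular, the error is at most $\varepsilon$ from $O(\log\log1/\varepsilon)$ calls onward, with a constant that depends on the instance.*

**Proof.** On $[0,T^*]$, the minimum computed in Step 1 is $-\rho(t)+O(1/l)$. Some grid point in $[T^*-1/l,T^*]$ has $\rho(t)=O(1/l)$. Hence, for large $l$, we have $\tau_l\le T^*$ and $\rho(\tau_l)=O(l^{-1/2})$. Lemma 5 gives
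$$|\tau_l-T^*|=O(l^{-1/(2M)})=o(1/\log l). \tag{10}$$

Call a process *correct* if it never stops and its limiting report $(t,b)$ satisfies $t=T^*$ and $h(T^*,b)=0$. By Theorem 11, a correct process exists. Let $i^*$ be the least index of one.

Each process receives a fixed positive fraction of the calls and uses a fixed number of calls per iteration. By round $l$, process $i^*$ has thus completed at least $cl-C$ iterations. By Theorem 11 and (10), it passes every sufficiently late test. Each of the finitely many processes with smaller positive index either stops or converges to an incorrect limit. By (10), it fails every sufficiently late test.

So $i^*$ is eventually the permanent leader. After $N$ calls it has completed at least $cN-C$ iterations, and Theorem 11 gives the bound. ∎

### 5.3 Terminal error and the isotropic rocket

The extremal control with terminal data $(t,p)$ ends at distance at most
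$$\rho_{\rm upper}(t,p)=\|x_{\mathcal R(t)}(p)-x_{\mathcal G(t)}(-p)\|$$
from the target.

**Corollary 13.** *Let $0<T^*<\infty$, and let RP1, RP3, RT1 and RT5 hold. After decreasing $\lambda>1$, we also have $\rho_{\rm upper}(t_N,p_N)\le\exp(-\lambda^N)$ for large $N$.*

**Proof.** The unique contact point of $\mathcal R(T^*)-\mathcal G(T^*)$ for $p^*$ is the origin. Thus $h(T^*,p^*\pm s\mathbf e_i)/s\to0$. Lemma 2 and convexity give
$$0\le h(T^*,p)\le C\|p-p^*\|^{1+\mu}$$
near $p^*$. Suppose that $|t-T^*|+\|p-p^*\|\le\delta^2$, and that the contact point $x$ of $\mathcal R(t)-\mathcal G(t)$ for $p$ is nonzero. Then
$$\delta\|x\|\le h(t,p+\delta x^\top/\|x\|)-h(t,p)\le C\delta^{1+\mu}.$$
Hence $\|x\|\le C\delta^\mu$, and Theorem 12 completes the proof. ∎

Now suppose that $A$ is constant. We say that the plant can *follow* a point target $g(t)$ if $\dot g=Ag+\bar u(t)$ and there are $c>0$ and a subspace $V$ such that
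$$V+AV+\dots+A^{n-1}V=\mathbb R^n,\qquad\bar u(t)+v\in\operatorname{conv}\mathcal U\quad(t\ge0,\ v\in V,\ \|v\|\le c).$$

**Corollary 14.** *In addition to the assumptions of Corollary 13, let $A$ be constant and known, and let the target be a point that the plant can follow. Given $\varepsilon$, an algorithm stops after $O(\log\log1/\varepsilon)$ exact evaluations of the contact functions and returns $(t,p)$ with*
$$t<T^*,\qquad\rho_{\rm upper}(t,p)\le\varepsilon .$$

**Proof.** Along an adjoint solution $p(\tau)=pe^{A(t-\tau)}$, for almost every $\tau$,
$$\frac d{d\tau}h(\tau,p(\tau))=\max_{u\in\mathcal U}p(\tau)(u-\bar u(\tau))\ge c\,\big\|p(\tau)|_V\big\|. \tag{11}$$
Since $h(T^*,\cdot)\ge0$, the inequality $h(t,p)<0$ therefore certifies that $t<T^*$.

For unit $p$ and small $\delta$, we have $\int_0^\delta\|pe^{A\sigma}|_V\|\,d\sigma\ge c\delta^n$. Indeed, the vectors $pA^j|_V$, $j<n$, cannot all be small. Equivalence of norms on polynomials gives this bound for the Taylor polynomial of degree $n-1$, and the remainder contributes only $O(\delta^{n+1})$.

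After the $N$-th call of Algorithm 2, put $\delta=\varepsilon/N$ and $(t,p)=(t_N-\delta,\ p_Ne^{A\delta})$. If $t\ge0$, evaluate the contact functions there. Stop if $h(t,p)<0$ and $\rho_{\rm upper}(t,p)\le\varepsilon$.

The pairs $(t,p)$ and $(t_N,p_N)$ belong to the same extremal. For large $N$, Theorem 12, Corollary 13 and (11) therefore give
$$h(t,p)\le Ce^{-\lambda^N}-c(\varepsilon/N)^n,\qquad\rho_{\rm upper}(t,p)\le e^{-\lambda^N}+C\varepsilon/N .$$
Both tests succeed for some $N=O(\log\log1/\varepsilon)$. ∎

In the benchmark of Buzikov and Mayer, the plant is normal and the target has constant velocity $v$ with $\|v\|<1$. The rocket follows it with $\bar u=(0,v)$, where $V$ is the velocity plane. Thus Corollary 14 covers every instance of that benchmark with $T^*>0$, including those whose optimal support vector lies on the logarithmic singularity.

### 5.4 Distances and convex integrals

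The distance problem for two disjoint sets $\mathcal R(t_0)$ and $\mathcal G(t_0)$ is a special case of Theorem 12. Apply the theorem to $h(t_0,p)+t\|p\|$, whose first contact time is $\rho(t_0)$.

A similar reduction handles expected losses $F(x)=\int g(x,\xi)\,d\xi$ with subanalytic integrable $g$. These functions are constructible by Lemma 1.

**Corollary 15.** *One algorithm, using only approximate function values, approximates a minimizer of every convex, 1-Lipschitz, constructible function $F$ on the closed unit ball within $\varepsilon$ after $O(\log\log1/\varepsilon)$ calls. The constant depends on $F$.*

**Proof.** After one call, shift $F$ so that its values lie in $[-4,-1]$. For $p=(x,a)$, put $b=\max\{a,\|x\|\}$ and
$$h(t,p)=b\,\big(F(x/b)+t\big)+5(b-a),$$
where the first term is zero if $b=0$.

The function $b(F(x/b)+t+5)$ is convex on the cone $\|x\|\le b$ and nondecreasing in $b$. Hence $h(t,\cdot)$ is convex, and (H) holds with $T^*=-\min F$. If $p^*\ne0$ and $h(T^*,p^*)=0$, then $a=b>0$ and $x/b$ minimizes $F$. The map $p\mapsto x/b$ is Lipschitz near $p^*$, so Theorem 12 applies. ∎

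## 6 Lower bounds

The first bound below adapts the interpolation argument that Brent, Winograd and Wolfe (1973) used for root-finding.

**Theorem 16.** *Consider the plant $\dot x=u$, $|u|\le1$, $x(0)=0$. Fix any deterministic algorithm that outputs $t_N$ after $N$ exact evaluations of the contact functions.*

1. *There is an analytic point target with speed at most $1/2$ such that $|t_N-T^*|\ge100^{-2^{N+1}}$ for all $N$.*
2. *There is a $C^\infty$ point target with bounded speed such that $|t_N-T^*|\ge5^{-N-2}$ for all $N$.*

*In both cases $0<T^*<\infty$.*

**Proof.** The $j$-th evaluation, made at a time $\tau_j$, reveals only the position $g(\tau_j)$ of the target. The earlier answers determine $\tau_j$ and $t_{j-1}$.

*Part 1.* Put $d_j=100^{1-2^j}$. Then $\sum_{i>j}6d_i\le d_j$ and $d_j=100^{-j}\prod_{i<j}d_i$. Starting from $g_0=1$ and $T_0=1$, we construct
$$g_j(t)=g_{j-1}(t)+a_j\prod_{i<j}\sin(t-\tau_i),\qquad g_j(T_j)=T_j,\qquad|a_j|\le9\cdot100^{-j}.$$
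The bound on $a_j$ keeps $|g_j'|\le1/2$ and $|g_j-1|\le1/10$.

Choose $T_j$ among $T_{j-1}$ and $T_{j-1}\pm6d_j$ so that
$$|\sin(T_j-\tau_j)|\ge2d_j,\qquad|T_j-t_{j-1}|\ge2d_j .$$
This is possible because each condition excludes at most one candidate. We have $|T_j-g_{j-1}(T_j)|\le9d_j$, and $|\sin(T_j-\tau_i)|\ge d_i$ for $i<j$. The coefficient $a_j$ that makes $g_j(T_j)=T_j$ therefore obeys the stated bound. Answer $g_j(\tau_j)$. Later terms vanish at $\tau_j$ and do not change this answer.

The series converges uniformly for $|\operatorname{Im}t|\le1$, so its sum $g$ is analytic. The minimum time is the unique fixed point of $g$, namely $\lim T_j$. Hence $|T^*-t_N|\ge d_{N+1}$.

*Part 2.* Start with $I_0=(1,2)$. Divide $I_{j-1}$ into five equal open intervals. Let $I_j=(\alpha_j,\alpha_j+5^{-j})$ be one of the middle three that contains neither $\tau_j$ nor $t_{j-1}$.

Put $\alpha_{-1}=-1$ and $\alpha_0=1$. For $j\ge0$, choose a smooth $\psi_j\ge0$ that is positive exactly on $(\alpha_{j-1},\alpha_j+5^{-j-1})$ and has $C^j$ norm at most $2^{-j}$. Let $g(t)=t+\sum_j\psi_j(t)$. Terms with index greater than $j$ vanish at $\tau_j$, so the answers are consistent.

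The sum is positive on $[0,\lim\alpha_j)$ and zero afterwards. Thus $T^*=\lim\alpha_j$. This point is at distance at least $5^{-j-1}$ from the complement of $I_j$, which contains $t_{j-1}$. ∎

## 7 Conclusions

For analytic plants with subanalytic control sets and Lipschitz subanalytic convex targets, the MTPLS requires on the order of $\log\log1/\varepsilon$ contact-function calls. This is the order that Newton's method attains at a simple root. Corners, loss of strong convexity, tangential contact and logarithmic singularities affect only the constant. For smooth targets, in contrast, $\Omega(\log 1/\varepsilon)$ calls can be necessary even for a one-dimensional plant.

Our algorithm enumerates seeds and works with $2^n$ equations, and we have not implemented it. Two questions remain open: whether a correct seed can be computed directly from the iterates of a classical method, and whether polynomially many vertices suffice.

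## Appendix. Auxiliary statements

**Proof of Lemma 2.** We use the subanalytic preparation theorem of Lion and Rolin (1997), in the form given by Cluckers and Miller (2011, Theorem 2.4 and Lemma 2.6). After a finite subanalytic partition of the parameter space, there is a subanalytic $b(a)\in(0,1)$ with the following property. On $0<s<b(a)$, each subanalytic function in the expression for $g$ has the form
$$d(a)\,s^\alpha\,U\big(\chi(a),\beta(a)s^{1/q}\big),\qquad\alpha\in q^{-1}\mathbb Z .$$
Here $d,\chi,\beta$ are subanalytic, the argument of $U$ is bounded, and $U$ is analytic and positive near the closure of the range of that argument.

Expand $U$ and $\log U$ in the last variable to sufficiently high order. This gives a finite sum
$$g(a,s)=\sum_{\alpha\le0,\ j}d_{\alpha j}(a)s^\alpha\log^js+R(a,s),\qquad|R(a,s)|\le B(a)s^{1/q}(1+|\log s|)^M,$$
with constructible coefficients $d_{\alpha j}$. We can take $B$ subanalytic because $|\log y|\le y+1/y$.

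If the limit is finite, all coefficients except $d_{00}(a)$ vanish. Take $g_0=d_{00}$ and $\mu=1/(2q)$, and decrease $b$ by a subanalytic factor to absorb $B$ and the logarithms. ∎

**Lemma 17.** *Let $\kappa_1=1,\kappa_2,\dots,\kappa_l$ be real numbers that are linearly independent over $\mathbb Q$. Let $\Psi(\sigma)$ be a formula of $\mathbb R_{\rm an}$ with parameters in $\mathbb K_0$ that holds at $\sigma_i=\mathfrak r^{\kappa_i}$. Then $\Psi$ holds in $\mathbb T$ throughout a region (8), with rational $\kappa_i^-<\kappa_i<\kappa_i^+$ and positive $s_0\in\mathbb K_0$.*

**Proof.** We use the following fact about models of the theory of $\mathbb R_{\rm an}$ with their natural valuation $v$ (van den Dries, Macintyre and Marker, 1994, Section 3). If $v(y)$ is not in the value group of a model $\mathbb K$, then the model $\mathbb K\langle y\rangle$ generated by $y$ has value group $v(\mathbb K^\times)\oplus\mathbb Q\,v(y)$.

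Let $\Pi(\sigma)$ be the set of all conditions (8), for all admissible $s_0$ and $\kappa_i^\pm$. The tuple $(\mathfrak r^{\kappa_i})$ satisfies $\Pi$. Let $\sigma$ satisfy $\Pi$ in any elementary extension of $\mathbb K_0$.

For nonzero $\beta\in\mathbb Q^l$ we have $\beta\cdot\kappa\ne0$. If $\beta\cdot\kappa>0$, then $\sigma^\beta$ lies below all positive elements of $\mathbb K_0$. If $\beta\cdot\kappa<0$, it lies above them. The values $v(\sigma_i)$ are thus rationally independent over $v(\mathbb K_0^\times)$.

By the quoted fact, each positive $y\in\mathbb K_0\langle\sigma_1,\dots,\sigma_{i-1}\rangle$ is within a real factor of some $c\sigma^\beta$, where $c\in\mathbb K_0$ and $\beta$ is supported on indices less than $i$. Therefore $\sigma_i<y$ exactly when $\kappa_i>\beta\cdot\kappa$. So $\Pi$ determines the cut of each $\sigma_i$ over the model generated by its predecessors.

In an o-minimal theory, the cut determines the type. By induction, all tuples satisfying $\Pi$ have the same type over $\mathbb K_0$, and so all satisfy $\Psi$. By compactness, finitely many conditions of $\Pi$ imply $\Psi$. Their intersection contains a region (8). ∎
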